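\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,bm,bbold}
\usepackage{hyperref}

\newcommand{\zero}{\mathbb{0}}
\newcommand{\one}{\mathbb{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Short derivation of the Pareto-optimal solution to a constrained bi-criteria problem of pairwise comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the problem of rating alternatives that are compared in pairs under two criteria, when the ratios of the ratings are constrained. N.~Krivulin expressed it as a bi-objective problem over an idempotent semifield, and found its Pareto frontier and all its Pareto-optimal solutions in closed form. We give a short, self-contained proof of this theorem in its full generality. Each word of bounded length in the matrices of the problem imposes one monomial inequality on the objective values. A point that satisfies these inequalities lies on the frontier exactly when each criterion occurs in a word whose inequality is tight. The closed form is read off by noting which criteria a word contains, with no use of binomial trace identities or of the geometry of the objective plane. The description by tight words holds, with the same proof, for any number of criteria.
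\end{abstract}

\section{Introduction}

This paper deals with a theorem of tropical algebra that solves a bi-criteria problem of rating alternatives. In tropical (idempotent) algebra, addition behaves like taking a maximum, so that many minimax problems can be written in the language of matrices and vectors. Accounts of the subject are given in \cite{Baccelli,Butkovic}.

The use of max-algebra to derive ratings from pairwise comparisons under one criterion goes back to L.~Elsner and P.~van den Driessche \cite{Elsner}. For several criteria, B.~B.~Gursoy, O.~Mason and S.~Sergeev \cite{Gursoy} determine when all objectives have a common minimizer, and show that Pareto-optimal ratings exist. For two criteria, N.~Krivulin describes all Pareto-optimal ratings without constraints in \cite{K2020}, under constraints on the ratios of ratings in \cite{K2021}, and under box constraints in \cite{K2022}. Max-ordering and lexicographic solutions for more criteria appear in \cite{Kmulti}.

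Our subject is the main result of \cite{K2021}, which is Theorem~3 there. Its proof reduces the problem to a vector inequality with two parameters. The solvability condition of that inequality is expanded by two applications of a binomial identity for traces, followed by a third expansion over binary indices. Five groups of inequalities result and are solved one by one. The frontier is then located by examining the boundary of a plane region, with the aid of two functions shown beforehand to be decreasing and mutually inverse. The later paper \cite{K2022} follows the same scheme, and we know of no other proof of the theorem.

In this paper, we keep the initial reduction and replace the rest by one test: a pair of achievable bounds on the objectives is minimal if and only if each criterion occurs in a tight word. The test involves none of the multiple sums in the statement of the theorem. These sums enter only at the end, where they are recognized as lists of words. The single auxiliary fact we need is a classical lemma on the Kleene star, and we include its proof.

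Two more ingredients have earlier sources. Testing several matrices for a common subeigenvector through their products is the idea of \cite[Theorem~3.1]{Gursoy}, where the bounds are the spectral radii and there are no constraints. Recognizing an optimum by its tight inequalities is standard in linear programming. In a related spirit, \cite{Hassan} uses inequalities attached to the cycles of a mean-payoff game to study a different bi-objective tropical problem.

The paper is laid out as follows. Section~\ref{S-problem} recalls the decision problem, and Section~\ref{S-prelim} supplies the notation and the lemma. The theorem is stated and proved in Section~\ref{S-main}. Section~\ref{S-appl} returns to the decision problem with an example, and Section~\ref{S-concl} concludes.

\section{Constrained Bi-Criteria Rating Problem}
\label{S-problem}

Let $n$ alternatives be compared in pairs under two criteria, with the results recorded in positive matrices $\bm{A}=(a_{ij})$ and $\bm{B}=(b_{ij})$ such that $a_{ij}a_{ji}=b_{ij}b_{ji}=1$. One looks for positive ratings $x_{i}$ whose ratios $x_{i}/x_{j}$ are close to both $a_{ij}$ and $b_{ij}$. By reciprocity, the largest of the errors $|\log a_{ij}-\log(x_{i}/x_{j})|$ is the logarithm of $\max_{i,j}a_{ij}x_{j}/x_{i}$, and similarly for $\bm{B}$. If prior knowledge gives lower bounds $c_{ij}\geq0$ on the ratios, the task is to
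\begin{equation}
\begin{aligned}
&\text{minimize}
&&\left(\max_{i,j}\frac{a_{ij}x_{j}}{x_{i}},\ \max_{i,j}\frac{b_{ij}x_{j}}{x_{i}}\right);
\\
&\text{subject to}
&&c_{ij}x_{j}\leq x_{i},\quad i,j=1,\ldots,n.
\end{aligned}
\label{P-rating}
\end{equation}

Minimization is understood in the Pareto sense. Order the pairs of objective values of feasible vectors componentwise. The minimal pairs form the \emph{Pareto frontier}, and the feasible vectors that attain them are \emph{Pareto-optimal}.

\section{Preliminary Algebraic Notation and Results}
\label{S-prelim}

We work in the setting of \cite{K2021} and use its notation.

\subsection{Idempotent Semifields}

Let $\mathbb{X}$ be a commutative semiring with addition $\oplus$, zero $\zero$ and unit $\one$, in which $x\oplus x=x$ for all $x$ and every nonzero element is invertible. Write $x\leq y$ when $x\oplus y=y$. This order is assumed to be total, and every element is assumed to have a unique $p$th root for each integer $p>0$.

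Thus a finite sum equals its largest term, and an empty sum is $\zero$. Multiplication by a nonzero element and raising to a positive rational power are strictly increasing maps, and so they can be applied to a finite sum term by term. The basic example is the max-algebra $\mathbb{R}_{\max}$ of non-negative reals with $\oplus=\max$ and the usual product.

\subsection{Matrices and Vectors}

Sums and products of matrices are formed with the operations of $\mathbb{X}$, and inequalities are read entrywise. The identity matrix is $\bm{I}$, and $\bm{M}^{0}=\bm{I}$. The trace $\tr\bm{M}$ is the sum of the diagonal entries. The trace of a product is unchanged by a cyclic shift of the factors. For $\bm{M}\in\mathbb{X}^{n\times n}$, put
\begin{equation*}
\Tr(\bm{M})=\tr\bm{M}\oplus\cdots\oplus\tr\bm{M}^{n},
\qquad
\bm{M}^{\ast}=\bm{I}\oplus\bm{M}\oplus\cdots\oplus\bm{M}^{n-1}.
\end{equation*}

A column vector $\bm{x}=(x_{i})$ is \emph{regular} if none of its entries is $\zero$. In that case, $\bm{x}^{-}$ denotes the row vector with entries $x_{i}^{-1}$.

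\subsection{Vector Inequalities}

The next lemma and its proof by deleting a cycle are classical (see, e.g., \cite{Baccelli,Butkovic}, and compare \cite[Theorem~2]{K2021}).

\begin{lemma}
\label{L-star}
The inequality $\bm{M}\bm{x}\leq\bm{x}$ has a regular solution if and only if $\Tr(\bm{M})\leq\one$. Its regular solutions are then exactly the vectors $\bm{M}^{\ast}\bm{u}$ with $\bm{u}$ regular.
\end{lemma}

\begin{proof}
A regular solution satisfies $\bm{M}^{k}\bm{x}\leq\bm{x}$ for all $k\geq0$. Hence $\bm{x}=\bm{M}^{\ast}\bm{x}$. Also $(\bm{M}^{k})_{ii}x_{i}\leq x_{i}$ for all $i$, which gives $\Tr(\bm{M})\leq\one$.

Conversely, let $\Tr(\bm{M})\leq\one$. The entry $(\bm{M}^{n})_{i_{0}i_{n}}$ is a sum of products $M_{i_{0}i_{1}}\cdots M_{i_{n-1}i_{n}}$, in each of which $i_{p}=i_{q}$ for some $p<q$. The factors from $i_{p}$ to $i_{q}$ have product at most $\tr\bm{M}^{q-p}\leq\one$, and the other factors have product at most $(\bm{M}^{n-q+p})_{i_{0}i_{n}}$. Therefore $\bm{M}^{n}\leq\bm{M}^{\ast}$, and so $\bm{M}\bm{M}^{\ast}\leq\bm{M}^{\ast}$. For every regular $\bm{u}$, the vector $\bm{M}^{\ast}\bm{u}\geq\bm{u}$ is thus a regular solution.
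\end{proof}

\section{Constrained Bi-Objective Optimization Problem}
\label{S-main}

For matrices $\bm{A},\bm{B},\bm{C}\in\mathbb{X}^{n\times n}$, consider the following problem over regular vectors $\bm{x}\in\mathbb{X}^{n}$:
\begin{equation}
\begin{aligned}
&\text{minimize}
&&(\bm{x}^{-}\bm{A}\bm{x},\ \bm{x}^{-}\bm{B}\bm{x});
\\
&\text{subject to}
&&\bm{C}\bm{x}\leq\bm{x}.
\end{aligned}
\label{P-main}
\end{equation}

The solution is stated in terms of the quantities below, taken from \cite{K2021}. The indices $k,m$ run over the positive integers with $k+m\leq n$, the index $l$ runs from $1$ to $k$, and $i_{1},\ldots,i_{k}$ are non-negative integers. The first two quantities are the spectral radii of $\bm{A}$ and $\bm{B}$.
\begin{gather*}
\lambda=\bigoplus_{p=1}^{n}\tr^{1/p}(\bm{A}^{p}),
\qquad
\mu=\bigoplus_{p=1}^{n}\tr^{1/p}(\bm{B}^{p}),
\\
\sigma=\bigoplus_{k,m}\ \bigoplus_{i_{1}+\cdots+i_{k}=m}
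\tr^{1/m}(\bm{A}^{i_{1}}\bm{C}\cdots\bm{A}^{i_{k}}\bm{C}),
\\
\theta=\bigoplus_{k,m}\ \bigoplus_{i_{1}+\cdots+i_{k}=m}
\tr^{1/m}(\bm{B}^{i_{1}}\bm{C}\cdots\bm{B}^{i_{k}}\bm{C}),
\\
r_{k,l,m}=\bigoplus_{i_{1}+\cdots+i_{k}=m}\ 
\bigoplus_{\substack{j_{1}+\cdots+j_{k}=l\\j_{1},\ldots,j_{k}\in\{0,1\}}}
\tr(\bm{A}^{i_{1}}\bm{B}^{j_{1}}\bm{C}^{1-j_{1}}\cdots\bm{A}^{i_{k}}\bm{B}^{j_{k}}\bm{C}^{1-j_{k}}),
\\
G(s)=\bigoplus_{k,l,m}r_{k,l,m}^{1/l}s^{-m/l},
\qquad
H(t)=\bigoplus_{k,l,m}r_{k,l,m}^{1/m}t^{-l/m},
\qquad
s,t>\zero.
\end{gather*}

\begin{theorem}[Krivulin \cite{K2021}]
\label{T-main}
Assume that $\lambda,\mu>\zero$ and $\Tr(\bm{C})\leq\one$. Put $\alpha_{0}=\lambda\oplus\sigma$ and $\beta_{0}=\mu\oplus\theta$. Then problem \eqref{P-main} is solved as follows.
\begin{enumerate}
\item
If $H(\beta_{0})\leq\alpha_{0}$, the only point of the Pareto frontier is $(\alpha_{0},\beta_{0})$.
\item
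If $H(\beta_{0})>\alpha_{0}$, the frontier consists of the points $(\alpha,\beta)$ with
\begin{equation*}
\alpha_{0}\leq\alpha\leq H(\beta_{0}),
\qquad
\beta=G(\alpha).
\end{equation*}
\item
The Pareto-optimal solutions are exactly the vectors
\begin{equation*}
\bm{x}=(\alpha^{-1}\bm{A}\oplus\beta^{-1}\bm{B}\oplus\bm{C})^{\ast}\bm{u},
\end{equation*}
where $(\alpha,\beta)$ is on the frontier and $\bm{u}$ is regular.
\end{enumerate}
\end{theorem}

\begin{proof}
A \emph{word} $W$ is a sequence of between $1$ and $n$ letters, each of which is $\bm{A}$, $\bm{B}$ or $\bm{C}$. We write $\tr W$ for the trace of the corresponding product, and $m=m(W)$ and $l=l(W)$ for the numbers of letters $\bm{A}$ and $\bm{B}$ in $W$.

\medskip
\emph{Step 1: one inequality for each word.}
For $\alpha,\beta>\zero$, let $\bm{M}=\alpha^{-1}\bm{A}\oplus\beta^{-1}\bm{B}\oplus\bm{C}$. A regular vector $\bm{x}$ satisfies
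\begin{equation}
\bm{x}^{-}\bm{A}\bm{x}\leq\alpha,
\qquad
\bm{x}^{-}\bm{B}\bm{x}\leq\beta,
\qquad
\bm{C}\bm{x}\leq\bm{x}
\label{I-bounds}
\end{equation}
if and only if $\bm{M}\bm{x}\leq\bm{x}$, since both conditions say that $\alpha^{-1}a_{ij}x_{j}$, $\beta^{-1}b_{ij}x_{j}$ and $c_{ij}x_{j}$ are at most $x_{i}$ for all $i,j$. By distributivity, $\Tr(\bm{M})=\bigoplus_{W}\alpha^{-m}\beta^{-l}\tr W$. So, by Lemma~\ref{L-star}, system \eqref{I-bounds} has a regular solution if and only if
\begin{equation}
\tr W\leq\alpha^{m}\beta^{l}
\qquad
\text{for every word $W$}.
\label{I-words}
\end{equation}

Let $R$ be the set of pairs $\alpha,\beta>\zero$ that satisfy \eqref{I-words}. The objectives never vanish, as $\bm{A}$ and $\bm{B}$ are nonzero. Hence $R$ consists of the attained pairs of objective values and all pairs above them, and its minimal points form the Pareto frontier. At a minimal point, the regular solutions of \eqref{I-bounds} are precisely the feasible vectors that attain it. Lemma~\ref{L-star} now gives statement~3.

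\medskip
\emph{Step 2: the test for minimality.}
Call a word \emph{tight} at $(\alpha,\beta)\in R$ if its inequality in \eqref{I-words} is an equality. We claim that
\begin{quote}
\emph{a point of $R$ is minimal if and only if each of the letters $\bm{A}$ and $\bm{B}$ occurs in some tight word.}
\end{quote}
If $\bm{A}$ occurs in a tight word, the inequality of that word fails at every pair $(\alpha',\beta')$ with $\alpha'<\alpha$ and $\beta'\leq\beta$. If $\bm{A}$ occurs in no tight word, the finite sum $\alpha'=\bigoplus_{W:\,m>0}(\beta^{-l}\tr W)^{1/m}$ satisfies $\zero<\lambda\leq\alpha'<\alpha$, and $(\alpha',\beta)$ still satisfies \eqref{I-words}. The same holds for $\bm{B}$ and the second coordinate, which proves the claim.

\medskip
\emph{Step 3: reading off the formulas.}
A word that contains $\bm{A}$ and some other letter can be shifted cyclically to end in that other letter, without changing $m$, $l$ or the trace. The words so obtained are exactly
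\begin{equation*}
\bm{A}^{i_{1}}\bm{D}_{1}\cdots\bm{A}^{i_{k}}\bm{D}_{k},
\qquad
\bm{D}_{1},\ldots,\bm{D}_{k}\in\{\bm{B},\bm{C}\},
\end{equation*}
with $k\geq1$, $m=i_{1}+\cdots+i_{k}\geq1$ and $k+m\leq n$. Those with $l=0$ are the words listed in $\sigma$, and those with $l>0$ are the words listed in the $r_{k,l,m}$. The powers of $\bm{A}$ are listed in $\lambda$, and $\beta_{0}$ is $\alpha_{0}$ with $\bm{B}$ in place of $\bm{A}$. The definitions therefore say that
\begin{equation}
\begin{aligned}
\alpha_{0}&=\bigoplus_{W:\,m>0,\,l=0}(\tr W)^{1/m},
&\quad
G(s)&=\bigoplus_{W:\,m,l>0}(s^{-m}\tr W)^{1/l},
\\
\beta_{0}&=\bigoplus_{W:\,m=0,\,l>0}(\tr W)^{1/l},
&
H(t)&=\bigoplus_{W:\,m,l>0}(t^{-l}\tr W)^{1/m}.
\end{aligned}
\label{E-lists}
\end{equation}

The words with $m=l=0$ satisfy \eqref{I-words} because $\Tr(\bm{C})\leq\one$. By \eqref{E-lists}, the rest of \eqref{I-words} reads
\begin{center}
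\begin{tabular}{ll}
for words with $\bm{A}$ and without $\bm{B}$: & $\alpha_{0}\leq\alpha$;
\\
for words with $\bm{B}$ and without $\bm{A}$: & $\beta_{0}\leq\beta$;
\\
for words with both: & $G(\alpha)\leq\beta$, equivalently $H(\beta)\leq\alpha$.
\end{tabular}
\end{center}
At a point of $R$, equality holds in a row exactly when some word of that row is tight.

If $H(\beta_{0})\leq\alpha_{0}$, then $(\alpha_{0},\beta_{0})$ lies in $R$ and is its least point. This is statement~1.

Otherwise $(\alpha_{0},\beta_{0})\notin R$, so the first two rows are never both equalities at a point of $R$. By Step~2, a point of $R$ is then minimal exactly when the third row is an equality. Thus the frontier is given by $\alpha\geq\alpha_{0}$ and $\beta=G(\alpha)\geq\beta_{0}$. Finally, $G(\alpha)\geq\beta_{0}$ is the same as $\alpha\leq H(\beta_{0})$, since by \eqref{E-lists} each says that $\tr W\geq\alpha^{m}\beta_{0}^{l}$ for some word with $m,l>0$. This is statement~2.
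\end{proof}

The case in which $G$ and $H$ vanish identically, as they do for $n=1$, needs no separate treatment. Taking for $\bm{C}$ the zero matrix gives the unconstrained result of \cite{K2020}.

Steps~1 and~2 do not depend on there being only two criteria. Given matrices $\bm{A}_{1},\ldots,\bm{A}_{d},\bm{C}\in\mathbb{X}^{n\times n}$, form words of length $1$ to $n$ in these letters, and let $m_{i}$ count the letters $\bm{A}_{i}$ in a word.

\begin{corollary}
\label{C-many}
Suppose that $\bm{A}_{1},\ldots,\bm{A}_{d}$ have nonzero spectral radii and that $\Tr(\bm{C})\leq\one$. Consider minimizing $(\bm{x}^{-}\bm{A}_{1}\bm{x},\ldots,\bm{x}^{-}\bm{A}_{d}\bm{x})$ over regular $\bm{x}$ with $\bm{C}\bm{x}\leq\bm{x}$.
\begin{enumerate}
\item
The Pareto frontier consists of the points with coordinates $\alpha_{1},\ldots,\alpha_{d}>\zero$ such that $\tr W\leq\alpha_{1}^{m_{1}}\cdots\alpha_{d}^{m_{d}}$ for all words $W$, and each $\bm{A}_{i}$ occurs in a word for which equality holds.
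\item
The solutions that attain such a point are the vectors $(\alpha_{1}^{-1}\bm{A}_{1}\oplus\cdots\oplus\alpha_{d}^{-1}\bm{A}_{d}\oplus\bm{C})^{\ast}\bm{u}$ with $\bm{u}$ regular.
\end{enumerate}
\end{corollary}

\begin{proof}
Carry out Step~1 with $\bm{M}=\alpha_{1}^{-1}\bm{A}_{1}\oplus\cdots\oplus\alpha_{d}^{-1}\bm{A}_{d}\oplus\bm{C}$. Then apply Step~2 to each letter $\bm{A}_{i}$, with $\alpha_{i}$, $m_{i}$ and $\prod_{j\ne i}\alpha_{j}^{m_{j}}$ in place of $\alpha$, $m$ and $\beta^{l}$, and with the spectral radius of $\bm{A}_{i}$ in place of $\lambda$.
\end{proof}

\section{Application to Constrained Bi-Criteria Rating Problem}
\label{S-appl}

Problem \eqref{P-rating} is the case $\mathbb{X}=\mathbb{R}_{\max}$ of \eqref{P-main}. Comparison matrices have unit diagonals, so $\lambda,\mu\geq1$. By Lemma~\ref{L-star}, the assumption $\Tr(\bm{C})\leq1$ means that some positive ratings meet the constraints. Theorem~\ref{T-main} thus covers every feasible instance.

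Each single word gives a bound through \eqref{I-words}, so a few words may suffice to certify a solution. We illustrate this on the four-alternative example of \cite{K2021}.

\begin{example}
Let the only constraint be $x_{4}\leq x_{2}$, so that $c_{24}=1$ and all other $c_{ij}$ are $0$, and let
\begin{equation*}
\bm{A}=
\begin{pmatrix}
1&3&4&2\\
1/3&1&1/2&1/3\\
1/4&2&1&4\\
1/2&3&1/4&1
\end{pmatrix},
\qquad
\bm{B}=
\begin{pmatrix}
1&2&4&2\\
1/2&1&1/3&1/2\\
1/4&3&1&4\\
1/2&2&1/4&1
\end{pmatrix}.
\end{equation*}

The words $\bm{A}\bm{C}$ and $\bm{B}\bm{C}$ give $\alpha\geq a_{42}=3$ and $\beta\geq b_{42}=2$. The solution found in \cite{K2021}, scaled to $\bm{x}=(4,1,2,1)^{T}$, is feasible and satisfies
\begin{equation*}
\bm{A}\bm{x}=(8,4/3,4,3)^{T}\leq3\bm{x},
\qquad
\bm{B}\bm{x}=2\bm{x}.
\end{equation*}
Hence the frontier is the single point $(3,2)$, where both words are tight. Moreover, any feasible vector with $\bm{B}\bm{x}\leq2\bm{x}$ has $x_{1}\geq2x_{3}\geq4x_{4}\geq x_{1}$ and $x_{2}\geq x_{4}\geq x_{2}$. The optimal ratings are therefore unique up to a positive factor.
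\end{example}

\section{Conclusions}
\label{S-concl}

We have proved Krivulin's theorem under its original hypotheses and with its original formulas. Apart from the classical lemma on the Kleene star, the proof rests on two observations: a bound on a criterion can be lowered unless that criterion occurs in a tight word, and the sums in the theorem list words up to a cyclic shift. The two shapes of the frontier come from the two ways to pass the test, by a separate tight word for each criterion or by one tight word that contains both.

The extension to more than two criteria is proposed in \cite{K2021} as further work. Corollary~\ref{C-many} characterizes the frontier in that setting by finitely many monomial conditions. It does not give an explicit parametrization like the one in Theorem~\ref{T-main}, and an economical parametrization would be a natural next step.

\end{document}
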